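\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gq}[1]{\mathcal{G}^{\overline{#1}}}
\newcommand{\Lq}[1]{\Lambda^{\overline{#1}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\ad}{{\rm ad}}
\newcommand{\GL}{{\rm GL}}
\newcommand{\SL}{{\rm SL}}
\newcommand{\Mat}{{\rm Mat}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Hilbert's Fourteenth Problem for Generalized Lipschitz Groups]
{On the Failure of Hilbert's Finiteness Theorem for Generalized Lipschitz Groups of Degenerate Clifford Algebras}
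\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15A66, 13A50, 14L24}
\keywords{Clifford algebra, degenerate geometric algebra, generalized Lipschitz group, Hilbert's fourteenth problem, Takiff algebra, equivariant neural network}

\begin{abstract}
This paper shows that the polynomial mappings equivariant under the generalized Clifford and Lipschitz groups of a degenerate geometric algebra $\G_{p,q,r}$ cannot, as a rule, be generated by finitely many operations. If $p+q\geq7$ and $r\geq1$, then the algebra of invariants of a single multivector is not finitely generated. If $p+q\geq1$ and $r\geq15$, the same holds for sufficiently many multivectors. The defining actions of these groups are therefore counterexamples to Hilbert's fourteenth problem. No network built from finitely many kinds of equivariant polynomial layers and arbitrary smooth gates expresses all the invariants, whatever its width and depth. In dimensions $n\geq21$, a finite complete set of operations exists if and only if the bilinear form is non-degenerate or zero. For the ordinary Lipschitz groups, such a set exists in every signature.
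\end{abstract}
\maketitle

\section{Introduction}

We study the invariant theory of real and complex geometric (Clifford) algebras $\G=\G_{p,q,r}$, $n=p+q+r$, whose bilinear form may be degenerate. Degenerate forms describe rigid motions, and the corresponding algebras serve as feature spaces of equivariant neural networks \cite{dHCB,GLGENN,RBF}.

The grade involution and reversion split $\G$ into four subspaces $\Gq{0},\ldots,\Gq{3}$. Filimoshina and Shirokov \cite{FS} described the stabilizers of these subspaces under the adjoint and twisted adjoint representations and found their Lie algebras. The stabilizers of $\Gq{1}$ are the generalized Clifford group $\Gamma^{\overline1}$ and the generalized Lipschitz group $\tilde\Gamma^{\overline1}$. The latter is the symmetry group of the networks constructed in \cite{GLGENN}. The conclusions of \cite{FS} propose to obtain new architectures by parametrizing the mappings equivariant under the generalized Lipschitz groups. The geometric product and the four projections onto $\Gq{k}$ are such mappings. Which operations have to be added in order to generate all the equivariant polynomial mappings?

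We prove that, in almost every degenerate signature, no finite list is enough. Theorem \ref{thm_main} states that the polynomial invariants of $d$ multivectors under $\Gamma^{\overline1}$ or $\tilde\Gamma^{\overline1}$ do not form a finitely generated algebra if
\begin{equation}\label{range}
p+q\geq7,\quad r\geq1,\quad d\geq1,\qquad\mbox{or}\qquad p+q\geq1,\quad r\geq15,\quad d\geq2^{16}.
\end{equation}
Theorem \ref{thm_net} deduces that every architecture with finitely many kinds of equivariant polynomial layers misses some invariant, even when arbitrary smooth scalar gates are allowed. The obstruction needs both features of the setting of \cite{FS}: it disappears if the form is non-degenerate, and it disappears if the generalized group is replaced by the ordinary Lipschitz group (Theorem \ref{thm_pos}). Together, these results settle the question for all but $74$ pairs $(p+q,r)$. For $n\geq21$, finiteness holds exactly when $r=0$ or $r=n$ (Corollary \ref{cor_class}).

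The proof reduces all the signatures to two, and finds a configuration of eight points of $\BP^3$ in each. In $\G_{7,0,1}$, the points come from the root system of $\mathfrak{so}(8)$ and are the vertices of a cube. In $\G_{1,0,15}$, they come from a Grassmann algebra modulo two general bivectors and are very general. The first case also shows that the orthogonal invariants of one $8\times8$ matrix over the dual numbers are not finitely generated. Theorems \ref{thm_main}, \ref{thm_71}, \ref{thm_115}, \ref{thm_net} and Corollary \ref{cor_class} are new.

Section \ref{s_ga} fixes the notation, and Section \ref{s_prelim} collects the results of invariant theory that we use. Earlier work is discussed in Section \ref{s_rel}. We treat invariants in Section \ref{s_inv} and equivariant mappings in Section \ref{s_eq}. Section \ref{s_ex} contains examples, and Section \ref{s_concl} lists what remains open.

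\section{Geometric Algebras and Generalized Lipschitz Groups}\label{s_ga}

Let $\F$ be $\BR$ or $\BC$, and put $m:=p+q$. The algebra $\G=\G_{p,q,r}$ over $\F$ has the identity $e$ and anticommuting generators $e_1,\ldots,e_m,\xi_1,\ldots,\xi_r$. Here $e_a^2=e$ for $a\leq p$, $e_a^2=-e$ for $a>p$, and $\xi_b^2=0$. Over $\BC$ we take $q=0$. The elements $\xi_b$ generate the Grassmann algebra $\Lambda=\Lambda_r$. We write $\G^k$ for the subspace of grade $k$, $\G^{(0)}$ and $\G^{(1)}$ for the even and odd subspaces, and
\begin{equation*}
\Gq{k}:=\G^k\oplus\G^{k+4}\oplus\G^{k+8}\oplus\cdots,\qquad k=0,1,2,3.
\end{equation*}
The grade involution $U\mapsto\widehat U$ and the reversion $U\mapsto\widetilde U$ act on $\Gq{k}$ by $(-1)^k$ and $(-1)^{k(k-1)/2}$ respectively. The subspaces $\Lq{k}$ make $\Lambda$ a $\BZ_4$-graded algebra. The space of $d$-tuples of multivectors is $\G^{\oplus d}$. The scalar part $\langle U\rangle_0\in\F$ equals $2^{-n}$ times the trace of left multiplication by $U$, so it is preserved by all automorphisms of $\G$.

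For an invertible $T$ and for $U=U_{(0)}+U_{(1)}$ with $U_{(l)}\in\G^{(l)}$, put
\begin{equation*}
\ad_T(U):=TUT^{-1},\qquad \tilde{\ad}_T(U):=TU_{(0)}T^{-1}+\widehat TU_{(1)}T^{-1}.
\end{equation*}
The Lipschitz group, the generalized Lipschitz group, and the generalized Clifford group are
\begin{align*}
\Gamma^{\pm}&:=\{T\in\G^\times:\ \widehat T\G^1T^{-1}\subseteq\G^1\},\\
\tilde\Gamma^{\overline1}&:=\{T\in\G^\times:\ \widehat T\Gq{1}T^{-1}\subseteq\Gq{1}\},\\
\Gamma^{\overline1}&:=\{T\in\G^\times:\ T\Gq{1}T^{-1}\subseteq\Gq{1}\}.
\end{align*}
The first two act on $\G$ through $\tilde{\ad}$, and the third through $\ad$. They are linear algebraic groups acting by algebra automorphisms (see \cite[Lemma 6.9]{FS} and \cite[Sections 2--3]{GLGENN}).

By \cite[Table 1]{FS}, the Lie algebras of $\tilde\Gamma^{\overline1}$ and $\Gamma^{\overline1}$ are $\Gq{2}+\Lambda$ and $\Gq{2}+{\rm Z}$, where ${\rm Z}$ is the center of $\G$. In each case, the second summand acts trivially. So both groups act infinitesimally as the Lie algebra $\Gq{2}$ acts by commutators.

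\section{Preliminaries on Algebras of Invariants}\label{s_prelim}

For a finite-dimensional module $M$ over a group or a Lie algebra $G$, let $\F[M]^G$ be the algebra of invariant polynomials on $M$. If $M'$ is a direct summand of $M$, then the restriction $\F[M]^G\to\F[M']^G$ is surjective. Hence finite generation passes to direct summands. A statement holds for a \emph{very general} point of a complex variety if it holds outside a countable union of proper subvarieties. We use the following known facts.

\begin{enumerate}
\item[(F1)] If $A\subseteq B$ are subalgebras of $\F[x_1,\ldots,x_N]$ and $B$ is integral over $A$, then $A$ is finitely generated if and only if $B$ is. This follows from the Artin--Tate lemma and the finiteness of integral closure.
\item[(F2)] (Hilbert; see \cite{DK}.) The invariants of a reductive group acting rationally on a finitely generated commutative algebra are finitely generated. The same is true for the invariants of the unipotent radical of a parabolic subgroup of that group \cite{HM,Gr}.
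\item[(F3)] (Weyl \cite{Weyl}; see \cite[\S7]{KP}.) Let $V,W$ be $G$-modules and $d\geq N=\dim V$. Then $\F[V^{\oplus d}\oplus W]^G$ is spanned by the polynomials obtained from $\F[V^{\oplus N}\oplus W]^G$ by substituting linear combinations of the $d$ vector variables for the $N$ vector variables. Thus a bound on the degrees of generators for $d=N$ is valid for all $d$.
\item[(F4)] (Mukai \cite{Mukai}; see \cite[Theorem 2.1 and Lemma 2.2]{Totaro}.) Let a four-dimensional subspace $H\subset\BC^8$ act on $\BC^{16}$ by
\begin{equation}\label{nagata}
x_i\mapsto x_i,\qquad y_i\mapsto y_i+h_ix_i,\qquad i=1,\ldots,8,\quad h\in H,
\end{equation}
and put $\mathcal N(H):=\BC[x,y]^H$. If the coordinate vectors define eight distinct points of $\BP(\BC^8/H)=\BP^3$, then $\mathcal N(H)$ is isomorphic to the Cox ring $\bigoplus_{L\in{\rm Pic}B}H^0(B,L)$ of the blow-up $B$ of these points. For very general $H$, it is not finitely generated.
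\end{enumerate}

\begin{rem}\label{rem_lie}
A real or complex linear algebraic group has finitely many connected components. So the invariants of its Lie algebra are integral over the invariants of the group. By (F1), one of these algebras is finitely generated if and only if the other is. Finite generation of the Lie algebra invariants is also unaffected by an extension of the ground field. Therefore, for $G=\Gamma^{\overline1}$ or $\tilde\Gamma^{\overline1}$, the algebra $\F[\G_{p,q,r}^{\oplus d}]^G$ is finitely generated if and only if the same is true for
\begin{equation}\label{def_I}
\I_d(m,r):=\BC[\G^{\oplus d}]^{\Gq{2}},\qquad \G=\G_{m,0,r}\ \mbox{over }\BC.
\end{equation}
\end{rem}

\section{Related Works}\label{s_rel}

The generalized Clifford and Lipschitz groups were introduced for $r=0$ in \cite{Sh,FS0} and studied for arbitrary $r$ in \cite{GLGENN,FS}. These papers give equations for the groups and examples of equivariant mappings. For the ordinary Euclidean group, de Haan, Cohen, and Brehmer \cite{dHCB} asked whether a few given operations generate all equivariant multilinear mappings. Liu and Kileel \cite{LK} build equivariant models from minimal generators of polynomial features.

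The closest results in invariant theory are finiteness theorems. The orthogonal invariants of complex matrices are generated by finitely many traces \cite{Procesi}. For a semisimple Lie algebra $\mathfrak g$, the invariants of one copy of the adjoint module of the Takiff algebra $\mathfrak g\otimes\BC[\eps]/(\eps^2)$ form a polynomial algebra \cite{Takiff,RT}. Panyushev \cite{Pan} extended this to further modules and semi-direct products. Several copies of the adjoint module of the group of rigid motions of $\BR^3$, which is the case $\mathfrak g=\mathfrak{so}(3)$, are treated in \cite{twists}.

Counterexamples to Hilbert's fourteenth problem begin with Nagata \cite{Nagata}. Smaller ones are due to Mukai \cite{Mukai}, Totaro \cite{Totaro}, and, for a two-dimensional vector group, Tevelev \cite{Tevelev}. In those works, the action is chosen in order to obtain a counterexample. Here the group and the module are prescribed, and the task is to find an action \eqref{nagata} inside them in a way that transfers finite generation.

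We borrow several ideas. Lemma \ref{lem_slice} is modeled on Luna's slice theorem \cite{Luna}, which does not apply directly because our groups are not reductive. Lemma \ref{lem_cube} is an instance of Totaro's Mordell--Weil method \cite[Section 7]{Totaro}, and we claim no novelty for it. A related passage from tori to blow-ups of projective spaces appears in \cite{GHPS}. The use of the general linear group in Theorem \ref{thm_net} is in the spirit of \cite{Gr,Schrijver}.

\section{The Invariants of the Groups $\Gamma^{\overline1}$ and $\tilde\Gamma^{\overline1}$}\label{s_inv}

\begin{thm}\label{thm_main}
Let $G$ be the generalized Clifford group $\Gamma^{\overline1}$ or the generalized Lipschitz group $\tilde\Gamma^{\overline1}$ of the real or complex algebra $\G_{p,q,r}$. If \eqref{range} holds, then $\F[\G_{p,q,r}^{\oplus d}]^G$ is not finitely generated.
\end{thm}

By Remark \ref{rem_lie}, this follows from Lemma \ref{lem_mono} and Theorems \ref{thm_71} and \ref{thm_115} below. Throughout this section, $\F=\BC$.

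\subsection{Reduction to Smaller Signatures}

Let $S$ be the identity component of the algebraic group $\{T\in\G^{(0)}:\widetilde TT=e\}$. Its Lie algebra is $\Gq{2}$. It acts by $\ad$ and preserves each $\Gq{k}$. The stabilizer of $a\in\G$ is denoted by $S_a$.

\begin{lem}\label{lem_slice}
Let $k\in\{1,2\}$, let $a\in\Gq{k}$ have a minimal polynomial $\mu$ without multiple roots, and let $M\subseteq\G^{\oplus d}$ be an $S$-submodule. Then the homomorphism
\begin{equation*}
\BC[\Gq{k}\oplus M]^S\to\BC[M]^{S_a},\qquad F\mapsto F(a,\cdot),
\end{equation*}
is surjective.
\end{lem}

\begin{proof}
Let $\Sigma$ be the set of roots of $\mu$. Since $\widehat a=-a$ or $\widetilde a=-a$, we have $\Sigma=-\Sigma$.

\emph{Step 1. The orbit $O_a$ of $a$ is a connected component of $O:=\{u\in\Gq{k}:\mu(u)=0\}$.}
It suffices to show that every $S$-orbit in $O$ is open in the Euclidean topology. For $u\in O$, let $E_\lambda(u)$, $\lambda\in\Sigma$, be the spectral idempotents given by the Lagrange polynomials. For $u'\in O$ close to $u$, the element
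\begin{equation*}
T:=\sum_{\lambda\in\Sigma}E_\lambda(u')E_\lambda(u)
\end{equation*}
is close to $e$ and satisfies $Tu=u'T$. It is even, because the grade involution fixes each $E_\lambda$ if $k=2$ and exchanges $E_\lambda$ and $E_{-\lambda}$ if $k=1$. Reversion gives $u\widetilde T=\widetilde Tu'$, so $\widetilde TT$ commutes with $u$. Define $T':=T(\widetilde TT)^{-1/2}$ by the binomial series. Then $T'$ is even, is close to $e$, and satisfies $\widetilde{T'}T'=e$ and $T'u=u'T'$. So $u'$ lies in the $S$-orbit of $u$.

Fix $f\in\BC[M]^{S_a}$. Since $O_a\cong S/S_a$, the formula $f^\sharp(\ad_Ta,v):=f(\ad_T^{-1}v)$ defines an $S$-invariant regular function on $O_a\times M$.

\emph{Step 2. An equivariant retraction onto $O_a$.}
Let $c_X(t)$ be the characteristic polynomial of left multiplication by $X\in\Gq{k}$. The map $X\mapsto c_X$ is an $S$-invariant morphism to the affine space $P$ of monic polynomials of degree $2^n$. Write $c_a=\prod_{\lambda\in\Sigma}(t-\lambda)^{n_\lambda}$. Let $P'$ be the affine variety of families $g=(g_\lambda)_{\lambda\in\Sigma}$ of pairwise coprime monic polynomials with $\deg g_\lambda=n_\lambda$. The product map $P'\to P$ is \'etale, since its differential is bijective by the Chinese remainder theorem. Hence
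\begin{equation*}
\Omega:=\Big\{(X,g)\in\Gq{k}\times P':\ c_X=\prod_\lambda g_\lambda\Big\}
\end{equation*}
is smooth and affine, with coordinate ring $\BC[P']\otimes_{\BC[P]}\BC[\Gq{k}]$. The group $S$ acts on it through $X$. Let $\Omega_0$ be the connected component of the point $o:=(a,((t-\lambda)^{n_\lambda})_\lambda)$. It is irreducible and $S$-stable.

Let $h_g$ be the polynomial of degree less than $2^n$ with $h_g\equiv\lambda$ modulo $g_\lambda$ for all $\lambda$. Its coefficients are regular on $P'$. Therefore $\phi(X,g):=h_g(X)$ is an equivariant morphism $\Omega\to\G$. We have $\phi(o)=a$, and $\mu(\phi(X,g))=0$ because $c_X$ divides $\mu(h_g)$.

Let $\varphi$ be the holomorphic function equal to $\lambda$ on the disc of a fixed small radius around each $\lambda\in\Sigma$. Near $o$, the roots of $g_\lambda$ lie in the disc around $\lambda$, so $\phi(X,g)=\varphi(X)$ in the sense of holomorphic functional calculus. This calculus commutes with the grade involution and reversion, and $\varphi$ is odd. Hence $\phi(X,g)\in\Gq{k}$ near $o$, and therefore on all of $\Omega_0$. By Step 1, $\phi(\Omega_0)\subseteq O_a$.

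\emph{Step 3. Return to polynomials.}
Define $\Phi$ on $\Omega\times M$ as $f^\sharp(\phi(X,g),v)$ on $\Omega_0\times M$ and as zero on the other components. It is an invariant element of $\BC[P']\otimes_{\BC[P]}\BC[\Gq{k}\oplus M]$. The invariants are the common kernel of finitely many $\BC[P]$-linear derivations, and $\BC[P']$ is flat over $\BC[P]$. Thus
\begin{equation*}
\Phi=\sum_jb_j(g)F_j(X,v),\qquad b_j\in\BC[P'],\quad F_j\in\BC[\Gq{k}\oplus M]^S.
\end{equation*}
Evaluation at $o$ expresses $f$ as a linear combination of the $F_j(a,\cdot)$.
\end{proof}

\begin{lem}\label{lem_mono}
If $\I_d(m,r)$ is finitely generated, then so is $\I_{d'}(m',r')$ for all $d'\leq d$, $m'\leq m$, and $r'\leq r$.
\end{lem}

\begin{proof}
To decrease $d$, pass to a direct summand. To decrease $r$, restrict invariants to the subalgebra $\G_{m,0,r-1}$. This restriction is surjective: an invariant extends by composition with the homomorphism $\xi_r\mapsto0$, which preserves grades.

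To decrease $m$, apply Lemma \ref{lem_slice} with $a=e_m$ and $M=\G^{(0)}\oplus\G^{\oplus(d-1)}$. Since $\Gq{1}\oplus M$ is a direct summand of $\G^{\oplus d}$, the algebra $\BC[M]^{S_a}$ is finitely generated. Put $\mathcal K:=\G_{m-1,0,r}$. An even element commutes with $e_m$ exactly when it lies in $\mathcal K$, so the Lie algebra of $S_a$ is $\mathcal K^{\overline2}$. As modules over this Lie algebra,
\begin{equation*}
\G^{(0)}=\mathcal K^{(0)}\oplus\mathcal K^{(1)}e_m\cong\mathcal K,\qquad \G=\mathcal K\oplus\mathcal Ke_m.
\end{equation*}
So $\mathcal K^{\oplus d}$ is a direct summand of $M$, and $\I_d(m-1,r)$ is finitely generated by Remark \ref{rem_lie}.
\end{proof}

\subsection{The Algebra $\G_{7,0,1}$}

Let $\chi_1,\ldots,\chi_8$ be the linear forms
\begin{equation}\label{weights}
t_1\pm t_2,\qquad t_2\pm t_3,\qquad t_3\pm t_4,\qquad t_4\pm t_1
\end{equation}
on $\BC^4$, and put $H_\square:=\{(\chi_1(t),\ldots,\chi_8(t)):t\in\BC^4\}$.

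\begin{lem}\label{lem_cube}
The algebra $\mathcal N(H_\square)$ is not finitely generated.
\end{lem}

\begin{proof}
Let $b_i$, $i\in\BZ_4$, be a basis of $\BC^4$, with coordinates $w_i$. Send the coordinate vector of $\BC^8$ that corresponds to $t_i\pm t_{i+1}$ to $b_i\mp b_{i+1}$. This map is surjective. It sends the element of $H_\square$ with parameter $t$ to $\sum_i(2t_ib_i-2t_{i+1}b_{i+1})=0$, so its kernel is $H_\square$. In the coordinates
\begin{equation*}
(z_0:z_1:z_2:z_3)=(w_1+w_3:w_1-w_3:w_2+w_4:w_2-w_4),
\end{equation*}
the eight points of (F4) are $(1:\pm1:\pm1:\pm1)$. Let $B$ be their blow-up.

The quadrics $z_i^2-z_0^2$, $i=1,2,3$, meet transversally in these points. They define a morphism $B\to\BP^2$ for which the exceptional divisors are sections. If $0,a_1,a_2,a_3$ are distinct, the fiber over $(a_1:a_2:a_3)$ is a smooth intersection of two quadrics, hence a curve of genus one. In the chart $z_0=1$, it is given by $z_i^2=1+a_is$, where $s$ is an auxiliary coordinate. Let $E$ be the generic fiber, a curve over $K=\BC(\BP^2)$.

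We claim that the difference of the sections over $(1:1:1:1)$ and $(1:-1:1:1)$ has infinite order in ${\rm Pic}^0E$. Otherwise it has finite order on each of the above fibers. The formula $y=z_1z_2z_3$ maps such a fiber onto the elliptic curve
\begin{equation*}
y^2=(1+a_1s)(1+a_2s)(1+a_3s)
\end{equation*}
and sends the two points to $Q=(0,1)$ and $-Q$. So $Q$ is a torsion point for all admissible $a_i$. Now take a non-torsion point $(x_0,y_0)$ on a complex elliptic curve $y^2=\prod_i(x-\alpha_i)$. Put $s=x-x_0$ and $a_i=(x_0-\alpha_i)^{-1}$, and divide $y$ by $y_0$. This turns $(x_0,y_0)$ into $Q$, a contradiction. Hence $E(K)$ is infinite.

If the Cox ring of $B$ were finitely generated, then so would be the monoid of effective classes in ${\rm Pic}B$. Its image in ${\rm Pic}E$ is the monoid of effective classes on $E$. In this monoid, the points of $E(K)$ give infinitely many distinct classes of degree one. They are indecomposable, since the only effective class of degree zero is trivial. So the monoid is not finitely generated, and (F4) completes the proof.
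\end{proof}

\begin{thm}\label{thm_71}
For $\G=\G_{7,0,1}$, the algebras $\BC[\Gq{2}\oplus\Gq{0}]^S$ and $\BC[\Gq{2}\oplus\Gq{2}]^S$ are not finitely generated. In particular, $\I_1(7,1)$ is not finitely generated.
\end{thm}

\begin{proof}
The element $\eps:=e_1\cdots e_7\xi_1$ is central in $\G^{(0)}$, and $\eps^2=0$, $\widetilde\eps=\eps$. We have $\G^{(0)}=\G^{(0)}_{7,0,0}\otimes\BC[\eps]$ and $\G^{(0)}_{7,0,0}\cong\Mat(8,\BC)$ \cite{Lounesto}. The reversion is an involutive antiautomorphism of this matrix algebra, and its $(-1)$-eigenspace has dimension $\binom72+\binom76=28$. So it is of orthogonal type, that is, it is the transposition in a suitable basis. Thus
\begin{equation}\label{dual}
\G^{(0)}=\Mat(8,\BC[\eps]),\qquad\Gq{2}=\mathfrak{so}(8,\BC)\otimes\BC[\eps],\qquad\Gq{0}={\rm Sym}^2(\BC^8)\otimes\BC[\eps].
\end{equation}

Let $M$ be $\Gq{0}$ or $\Gq{2}$, and suppose that $\BC[\Gq{2}\oplus M]^S$ is finitely generated. Choose $a\in\mathfrak{so}(8,\BC)$ with eight distinct eigenvalues. The Lie algebra of $S_a$ is $\mathfrak t\oplus\mathfrak t\eps$, where $\mathfrak t\cong\BC^4$ is a Cartan subalgebra. By Lemma \ref{lem_slice} and Remark \ref{rem_lie}, the algebra $\BC[M]^{\mathfrak t\oplus\mathfrak t\eps}$ is finitely generated.

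In both ${\rm Sym}^2(\BC^8)$ and $\mathfrak{so}(8,\BC)$, each weight $\pm t_i\pm t_j$, $i\neq j$, occurs once. The sixteen weight spaces with weights $\pm\chi_i$, tensored with $\BC[\eps]$, form a direct summand of $M$ over $\mathfrak t\oplus\mathfrak t\eps$. Use the coordinate $x_i+y_i\eps$ for the weight $\chi_i$ and the coordinate $x_i'+y_i'\eps$ for $-\chi_i$. Then $\exp(t\eps)$ fixes $x_i,x_i'$ and acts by
\begin{equation*}
y_i\mapsto y_i+\chi_i(t)x_i,\qquad y_i'\mapsto y_i'-\chi_i(t)x_i'.
\end{equation*}
The algebra $\BC[x,y,x',y']^{\mathfrak t\oplus\mathfrak t\eps}$ is finitely generated. The substitution $x'=x$, $y'=-y$ maps it onto a finitely generated subalgebra $A\subseteq\mathcal N(H_\square)$.

The algebra $\mathcal N(H_\square)$ is spanned by polynomials $f$ that are homogeneous in each pair $(x_i,y_i)$. For such $f$, the product $f(x,y)f(x',-y')$ is invariant under $\mathfrak t\eps$ and has $\mathfrak t$-weight zero. Hence $f^2\in A$. So $\mathcal N(H_\square)$ is integral over $A$, and (F1) contradicts Lemma \ref{lem_cube}.
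\end{proof}

\subsection{The Algebra $\G_{1,0,15}$}

By a \emph{system} $(H,X,Y)$ we mean a linear map $H\to{\rm Hom}(X,Y)$, where all three spaces are finite-dimensional. The vector group $H$ acts on $V=X\oplus Y$ by $h\cdot(x,y)=(x,y+hx)$. We call the system \emph{finite} if $\BC[V^{\oplus d}]^H$ is finitely generated for every $d$. A pair $(X',Y')$ is a \emph{summand} if $X=X'\oplus X''$ and $Y=Y'\oplus Y''$ with $HX'\subseteq Y'$ and $HX''\subseteq Y''$. A summand of a finite system is finite.

\begin{lem}\label{lem_rules}
Let $(H,X,Y)$ be a finite system.
\begin{enumerate}
\item[(i)] Let $(X',Y')$ be a summand. For very general $x_0\in X'$, the system $(H_{x_0},X,Y)$ is finite, where $H_{x_0}:=\{h\in H:hx_0=0\}$.
\item[(ii)] Let $X$ and $Y$ be $\BZ$-graded, and let $H=\bigoplus_{j\geq0}H_j$ with $H_jX_w\subseteq Y_{w+j}$. Then $(H_0,X,Y)$ is finite.
\end{enumerate}
\end{lem}

\begin{proof}
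(i) Choose bases compatible with the summand, and let $k_0\subset\BC$ be the countable field generated by the structure constants. The coordinates of a very general $x_0$ are algebraically independent over $k_0$. Evaluation at $x_0$ then makes $\BC$ a flat algebra over $k_0[X']$.

The algebra $k_0[X'\oplus Y'\oplus V^{\oplus d}]^H$ is finitely generated. It is the common kernel of finitely many $k_0[X']$-linear derivations. Tensoring with $\BC$ over $k_0[X']$, we find that $\BC[Y'\oplus V^{\oplus d}]^H$ is finitely generated, where $H$ now acts on $Y'$ by $y\mapsto y+hx_0$.

Setting $y=0$ maps this algebra to $\BC[V^{\oplus d}]^{H_{x_0}}$. To see that the map is surjective, write $H=H_{x_0}\oplus H'$ and choose a linear map $s:Y'\to H'$ with $s(hx_0)=h$ for $h\in H'$. An $H_{x_0}$-invariant $f(v)$ is the restriction of the $H$-invariant $f((-s(y))\cdot v)$.

(ii) Put $V_w=X_w\oplus Y_w$. For each $w$ with $V_w\neq0$, let $\mathbf b_w$ be a basis of $V_{<w}:=\bigoplus_{j<w}V_j$, and let $a_w$ be its length. The homogeneous component of lowest degree in $\bigwedge^{a_w+1}V$ is $\bigwedge^{a_w}V_{<w}\otimes V_w$, which we identify with $V_w$ by means of $\mathbf b_w$. For $\mathbf u\in V^{\oplus a_w}$ and $v\in V$, let $\pi_w(\mathbf u,v)\in V_w$ be this component of $u_1\wedge\cdots\wedge u_{a_w}\wedge v$. It is invariant under the group $\SL(a_w)$ acting on the tuple $\mathbf u$, and $\pi_w(\mathbf b_w,v)=v$ for $v\in V_w$.

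An element $h\in H$ acts as its component $h_0\in H_0$ up to terms that raise the degree. Also, $h_0$ acts on $V_{<w}$ with determinant one. Therefore
\begin{equation}\label{pi}
\pi_w(h\cdot\mathbf u,h\cdot v)=h_0\cdot\pi_w(\mathbf u,v).
\end{equation}
Consider polynomials in the variables $\mathbf u_w\in V^{\oplus a_w}$ and $v_{w,1},\ldots,v_{w,d}\in V$, for all $w$. Those invariant under $H\times\prod_w\SL(a_w)$ form a finitely generated algebra, by the hypothesis and (F2). Restrict them to $\mathbf u_w=\mathbf b_w$ and $v_{w,i}\in V_w$. We get polynomials on $\bigoplus_wV_w^{\oplus d}=V^{\oplus d}$. These are $H_0$-invariant, because $H_0$ changes each $\mathbf b_w$ by a matrix of determinant one. Every $f\in\BC[V^{\oplus d}]^{H_0}$ arises in this way: by \eqref{pi}, it is the restriction of the invariant obtained by substituting $\sum_w\pi_w(\mathbf u_w,v_{w,i})$ for its $i$th argument.
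\end{proof}

Next, split the space of generators of $\Lambda_{12}$ into six planes $R_i$ with bases $\eta_i,\zeta_i$. Put $z_i:=\eta_i\zeta_i$ and
\begin{equation}\label{pencil}
\omega_1:=\sum_{i=1}^6z_i,\qquad\omega_2:=\sum_{i=1}^6\alpha_iz_i,\qquad\mbox{where }\alpha_1,\ldots,\alpha_6\in\BC\mbox{ are distinct}.
\end{equation}
This is the classical normal form of a general pair of bivectors, namely a pair for which the Pfaffian of $\omega_2-t\omega_1$ has six distinct roots. For $I\subseteq[6]:=\{1,\ldots,6\}$, let $I^c$ be the complement, and let $R_I\cong\bigotimes_{i\in I}R_i$ be the product of the corresponding planes in $\Lambda_{12}$. Consider the ideals $J:=(\omega_1,\omega_2)\subseteq\mathfrak z:=(z_1,\ldots,z_6)$. We have $\Lambda_{12}=\mathfrak z\oplus\bigoplus_IR_I$.

\begin{lem}\label{lem_pencil}
\begin{enumerate}
\item[(i)] The ideals $J$ and $\mathfrak z$ have the same component of grade $6$, and $J$ contains all elements of grade at least $7$.
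\item[(ii)] If $x_1,x_2\in\Lq{2}_{12}$ have the bivector parts $\omega_1,\omega_2$, then $\Lambda_{12}/(x_1,x_2)\cong\Lambda_{12}/J$ as $\BZ_4$-graded algebras.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $D_I:=\BC[z_i:i\in I]/(z_i^2)$. Then $\Lambda_{12}=\bigoplus_IR_{I^c}\otimes D_I$. The elements $\omega_1,\omega_2$ preserve each summand and act on it as $\sum_{i\in I}z_i$ and $\sum_{i\in I}\alpha_iz_i$. The grade $6$ part of $\mathfrak z$ comes from the sets with $|I|=2j$, $j=1,2,3$, and the polynomials of degree $j$ in $D_I$.

Fix $l\in I$ and eliminate $z_l$ by the first relation. This shows that $D_I/(\omega_1,\omega_2)$ is a quotient of $D_{I\setminus\{l\}}/(\nu)$, where $\nu=\sum_{i\in I\setminus\{l\}}(\alpha_i-\alpha_l)z_i$. After rescaling the variables, multiplication by $\nu$ from degree $j-1$ to degree $j$ is the raising operator of the $\mathfrak{sl}(2)$-module $(\BC^2)^{\otimes(2j-1)}$ from weight $-1$ to weight $1$. It is bijective. This proves the first assertion, so $\Lambda^6=J^6\oplus R_{[6]}$. The second assertion follows from
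\begin{equation*}
R_{[6]}R_i=R_{[6]\setminus\{i\}}z_i=R_{[6]\setminus\{i\}}\omega_1\subseteq J.
\end{equation*}

(ii) Let $\mathfrak m$ be the maximal ideal of $\Lambda_{12}$, and put $N:=J^6\oplus\Lambda^{10}$. By (i), we have $N\subseteq\mathfrak mJ$ and $x_i\equiv\omega_i+\theta_i$ modulo $N$ for some $\theta_i\in R_{[6]}$. Choose $\beta_1,\beta_2\in R_{[6]}$ with
\begin{equation*}
\beta_1+\beta_2=\theta_1,\qquad\alpha_1\beta_1+\alpha_2\beta_2=\theta_2,
\end{equation*}
and write $\beta_i=g_i\zeta_i+\eta_ih_i$ with $g_i,h_i\in\Lambda^5$. Let $\sigma$ be the automorphism with $\eta_i\mapsto\eta_i+g_i$ and $\zeta_i\mapsto\zeta_i+h_i$ for $i=1,2$ that fixes the other generators. It preserves the $\BZ_4$-grading and the subspace $N$. For $i=1,2$, we have $\sigma(z_i)\equiv z_i+\beta_i$, and hence $\sigma(\omega_i)\equiv x_i$, modulo $N$. So $\sigma^{-1}(x_i)\in\omega_i+\mathfrak mJ$. By Nakayama's lemma, these two elements generate $J$.
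\end{proof}

\begin{thm}\label{thm_115}
The algebra $\I_d(1,15)$ is not finitely generated for $d\geq2^{16}$.
\end{thm}

\begin{proof}
Let $\Lambda=\Lambda_{15}$. Then $\G=e_1\Lambda\oplus\Lambda$ and $\Gq{2}=e_1\Lq{1}\oplus\Lq{2}$. The subspace $\Lq{2}$ is central, and
\begin{equation*}
[e_1\lambda,\,e_1x+y]=-2\lambda x,\qquad\lambda\in\Lq{1},\quad x,y\in\Lambda.
\end{equation*}
So $\I_d(1,15)$ is the algebra of invariants of $d$ copies of the system $(\Lq{1},\Lambda,\Lambda)$ given by multiplication. Suppose that it is finitely generated for some $d\geq2^{16}=\dim\G$. By (F3), the system is finite. We shall derive from it a finite system of the form \eqref{nagata} with very general $H$.

\emph{Step 1.} Let $\int$ denote the coefficient of $\xi_1\cdots\xi_{15}$. Identify $y\in\Lambda$ with the functional $u\mapsto\int yu$. This identifies $Y$ with $\Lambda^*$. Since $15\equiv3$ modulo $4$, it identifies $H=\Lq{1}$ with $(\Lq{2})^*$. Here and below, a functional on a graded component is extended by zero to the other components. A functional $\ell\in H$ sends $x\in X$ to the functional $u\mapsto\ell(xu)$.

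Each pair $(\Lq{k},\Lq{k+1})$ is a summand of the original system. Apply Lemma \ref{lem_rules}(i) successively to three very general elements of $\Lq{1}$ and two very general elements of $\Lq{2}$. Let $A$ be the quotient of $\Lambda$ by the ideal that they generate. The remaining group consists of the functionals that vanish on this ideal, so it is $(A^{\overline2})^*$. It annihilates the ideal and maps $X$ into $A^*$. Passing to a summand, we see that the system $((A^{\overline2})^*,A,A^*)$ is finite.

This system depends only on the $\BZ_4$-graded algebra $A$. The first three elements have independent vector parts, so they belong to a set of fifteen free generators of $\Lambda$ that lie in $\Lq{1}$. The quotient by them is $\Lambda_{12}$, and the images of the other two elements have general bivector parts. By Lemma \ref{lem_pencil}, we may assume that $A=\Lambda_{12}/J$. This algebra is $\BZ$-graded, with $A^{\overline2}=A^2\oplus A^6$ and $A^6=R_{[6]}$.

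\emph{Step 2.} Put $X_w:=A^w$ and $Y_w:=(A^{6-w})^*$. Then $(A^6)^*$ acts with degree $0$, and $(A^2)^*$ acts with degree $4$. By Lemma \ref{lem_rules}(ii), the system
\begin{equation*}
(R_1^*\otimes\cdots\otimes R_6^*,\ A,\ A^*)
\end{equation*}
is finite. Its functionals vanish on the ideal $\mathfrak z/J$. They also vanish on $R_IR_{I'}$ unless $I'=I^c$. Hence $(R_I,R_{I^c}^*)$ is a summand for every $I\subseteq[6]$. On this summand, a tensor $\ell\in R_1^*\otimes\cdots\otimes R_6^*$ acts by contraction, up to a sign that depends only on $I$.

\emph{Step 3.} Apply Lemma \ref{lem_rules}(i) to two very general vectors in each of $R_{\{1,2\}}$, $R_{\{3,4\}}$, and $R_{\{5,6\}}$. The remaining group is $L:=L_1\otimes L_2\otimes L_3$, where $L_i\subset R_{2i-1}^*\otimes R_{2i}^*$ is a general plane. A general pencil of $2\times2$ matrices is equivalent to the pencil of diagonal matrices. So there are bases $f_{j,0},f_{j,1}$ of the spaces $R_j^*$ such that $L$ has the basis
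\begin{equation*}
f_{1,a}\otimes f_{2,a}\otimes f_{3,b}\otimes f_{4,b}\otimes f_{5,c}\otimes f_{6,c},\qquad a,b,c\in\{0,1\}.
\end{equation*}
On the summand with $I=\{1,3,5\}$, these tensors act, up to a common sign, as the eight diagonal matrix units. Thus $L\cong\BC^8$ acts there by the formulas \eqref{nagata}.

\emph{Step 4.} Apply Lemma \ref{lem_rules}(i) to four very general vectors in the summand with $I=[6]$. The natural map $R_{[6]}\to L^*$ is surjective, so the remaining group $H$ is a very general four-dimensional subspace of $L$. The summand with $I=\{1,3,5\}$ now shows that $\mathcal N(H)$ is finitely generated. This contradicts (F4).
\end{proof}

\section{The Equivariant Mappings of the Considered Groups}\label{s_eq}

Let $\F$ again be $\BR$ or $\BC$, and let $G$ be one of the groups of Section \ref{s_ga}. An \emph{operation} is a $G$-equivariant polynomial mapping $\G^{\oplus l}\to\G$, $l\geq0$. Given a set $\mathcal O$ of operations, a \emph{network} over $\mathcal O$ is a mapping of $(U_1,\ldots,U_d)\in\G^{\oplus d}$ obtained from the inputs $U_i$ by finitely many steps of three kinds:
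\begin{enumerate}
\item taking a linear combination of mappings already obtained;
\item applying an operation from $\mathcal O$ to such mappings;
\item forming the gate $h(\langle F_1\rangle_0,\ldots,\langle F_l\rangle_0)F_0$ of such mappings, where $h$ is any smooth scalar function (holomorphic if $\F=\BC$).
\end{enumerate}
It is enough that a network be defined near the origin. This covers layers of the kind used in \cite{GLGENN}: linear combinations and geometric products of the projections onto $\Gq{k}$, and smooth normalizations. We call $\mathcal O$ \emph{complete} if every operation can be obtained from it by steps (1) and (2).

\begin{thm}\label{thm_net}
Let $G$ be $\Gamma^{\overline1}$ or $\tilde\Gamma^{\overline1}$, and assume \eqref{range}. For every finite set $\mathcal O$ of operations, there is a homogeneous invariant $f\in\F[\G^{\oplus d}]^G$, of some degree $k$, such that the operation $fe$ is not a network over $\mathcal O$. It is not even a $C^k$-limit of such networks on any neighborhood of the origin. In particular, no finite set of operations is complete.
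\end{thm}

\begin{proof}
Let $\GL(\G)$ be the group of all linear automorphisms of the vector space $\G$. Polynomial mappings $\G^{\oplus l}\to\G$ of bounded degree form a finite-dimensional $\GL(\G)$-module. So the list consisting of $\langle\cdot\rangle_0$ and the elements of $\mathcal O$ is a point $\tau$ of a finite-dimensional $\GL(\G)$-module $\mathcal T$. This point is fixed by $G$. Put
\begin{align*}
\mathcal R&:=\{P(\tau,\cdot):\ P\in\F[\mathcal T\oplus\G^{\oplus d}]^{\GL(\G)}\},\\
\mathcal M&:=\{P(\tau,\cdot):\ P:\mathcal T\oplus\G^{\oplus d}\to\G\mbox{ is polynomial and $\GL(\G)$-equivariant}\}.
\end{align*}
Both spaces are graded by the degree in the inputs. By (F2), $\mathcal R$ is a finitely generated subalgebra of $\F[\G^{\oplus d}]^G$. By Theorem \ref{thm_main}, some homogeneous invariant $f$ does not belong to $\mathcal R$. Let $k$ be its degree.

The space $\mathcal M$ is an $\mathcal R$-module that contains the inputs. Evaluating a component of a point of $\mathcal T$ on vectors is a $\GL(\G)$-equivariant polynomial mapping. Hence $\mathcal M$ is closed under the operations from $\mathcal O$, and $\langle\mathcal M\rangle_0\subseteq\mathcal R$. In particular, $fe\notin\mathcal M$.

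All homogeneous terms of the Taylor series of a network at the origin lie in $\mathcal M$. We check this by induction on the number of steps. For steps (1) and (2), it follows from the previous paragraph. For step (3), expand $h$ at the point $(\langle F_i(0)\rangle_0)_i$. Each homogeneous term of the scalar factor is a polynomial in finitely many Taylor terms of the $\langle F_i\rangle_0$, so it lies in $\mathcal R$.

The degree $k$ part of $\mathcal M$ is a linear subspace of a finite-dimensional space, so it is closed. Since it does not contain $fe$, the $k$th derivatives of networks at the origin cannot converge to those of $fe$.
\end{proof}

The positive cases follow from the classical results of Section \ref{s_prelim}.

\begin{thm}\label{thm_pos}
Let $G=\Gamma^\pm$ in any signature, or let $G$ be $\Gamma^{\overline1}$ or $\tilde\Gamma^{\overline1}$ with $r=0$, $r=n$, or $n\leq5$. Then $\F[\G^{\oplus d}]^G$ is finitely generated for all $d$, and there is a finite complete set of operations.
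\end{thm}

\begin{proof}
We first show that $\F[\G^{\oplus d}\oplus\G^*]^G$ is finitely generated. By Remark \ref{rem_lie}, only the complexified action of the Lie algebra matters.

The group $\Gamma^\pm$ acts on $\G\cong\bigwedge\G^1$ through the isometries of $\G^1$ that fix the radical pointwise \cite[Section 3.2]{GLGENN}. Over $\BC$, these form the group ${\rm O}(m)\ltimes U$, where $U$ is the unipotent radical of the stabilizer of the radical in $\GL(\G^1)$. The action extends to $\GL(\G^1)$, so we can apply (F2) first to $U$ and then to ${\rm O}(m)$.

Now consider the generalized groups. If $n\leq5$, then $\Gq{2}=\G^2$ acts as the Lie algebra of ${\rm O}(m)\ltimes U$. If $r=n$, then $\Gq{2}$ acts trivially. If $r=0$, then $\Gq{2}$ is the complexified Lie algebra of the group of even elements of the real algebra $\G_{m,0,0}$ with $\widetilde TT=e$. This group is compact, since it lies on the sphere $\langle\widetilde TT\rangle_0=1$. So $S$ is reductive, and (F2) applies.

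By (F3), the algebras $\F[\G^{\oplus d}\oplus\G^*]^G$ are generated in degrees at most $D$, with $D$ independent of $d$. The operations are their elements of degree one in the variable from $\G^*$. So every operation is a sum of products of several invariants and one operation, all of degree at most $D$. By polarization, each factor is a linear combination of multilinear operations with at most $D$ inputs, evaluated on repeated arguments; here an invariant $f$ is regarded as $fe$. Bases of the spaces of these multilinear operations, together with the geometric product, form a finite complete set.
\end{proof}

\begin{cor}\label{cor_class}
Let $n\geq21$, and let $G$ be $\Gamma^{\overline1}$ or $\tilde\Gamma^{\overline1}$. The following are equivalent:
\begin{enumerate}
\item[(i)] the algebra $\F[\G^{\oplus d}]^G$ is finitely generated for every $d$;
\item[(ii)] there is a finite complete set of operations;
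\item[(iii)] the bilinear form is non-degenerate or zero.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem \ref{thm_pos} shows that (iii) implies (i) and (ii). If (iii) fails, then $m,r\geq1$, and $m+r\geq21$ forces $m\geq7$ or $r\geq15$. So (i) and (ii) fail by Theorems \ref{thm_main} and \ref{thm_net}.
\end{proof}

\begin{rem}
Theorem \ref{thm_net} concerns exact representation and approximation with derivatives. It does not exclude uniform approximation on compact sets. Indeed, finitely many invariants always suffice to separate the points that are separated by polynomial invariants \cite[Theorem 2.3.15]{DK}.
\end{rem}

\section{Examples}\label{s_ex}

\begin{ex}
Consider the projective geometric algebra $\G_{m,0,1}$ of the Euclidean space $\BR^m$. The ordinary Lipschitz group has a finite complete set of operations for every $m$. The generalized Lipschitz group has one for $m\leq4$ and has none for $m\geq7$. So, for $m\geq7$, the larger group has fewer equivariant mappings but needs infinitely many operations to generate them.
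\end{ex}

\begin{ex}
Let $\BC[\eps]$, $\eps^2=0$, be the algebra of dual numbers, and let ${\rm O}(8,\BC[\eps])$ act on $\Mat(8,\BC[\eps])\cong\BC^{128}$ by conjugation. By \eqref{dual}, Theorem \ref{thm_71}, and Remark \ref{rem_lie}, the algebra of complex polynomial invariants is not finitely generated. Thus the finiteness statement in Procesi's theorem \cite{Procesi} fails over the dual numbers, already for one matrix. The same results show that the invariants of two copies of the adjoint module of the Takiff algebra $\mathfrak{so}(8,\BC)\otimes\BC[\eps]$ are not finitely generated. For one copy, they form a polynomial algebra in eight variables \cite{Takiff,RT}.
\end{ex}

\section{Conclusions}\label{s_concl}

We have shown that the generalized Clifford and Lipschitz groups of degenerate geometric algebras, acting on their own multivectors, give an infinite family of counterexamples to Hilbert's fourteenth problem. Table \ref{table_res} summarizes the results. In it, ``finite'' means that all the algebras $\F[\G^{\oplus d}]^G$ are finitely generated and that a finite complete set of operations exists. ``Not finite'' means that both statements fail.

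\begin{table}[ht]
\caption{Finiteness of invariants and equivariant operations}\label{table_res}
\begin{tabular}{l|l|l}\hline
Signature & $\Gamma^\pm$ & $\Gamma^{\overline1}$, $\tilde\Gamma^{\overline1}$\rule{0pt}{2.8ex}\\ \hline
$r=0$, or $r=n$, or $n\leq5$ & finite & finite\\
$p+q\geq7$, $r\geq1$ & finite & not finite, already for $d=1$\\
$p+q\geq1$, $r\geq15$ & finite & not finite\\ \hline
\end{tabular}
\end{table}

We have not decided the $74$ pairs with $1\leq p+q\leq6$, $1\leq r\leq14$, and $n\geq6$. For $r=1$, only $p+q=5$ and $p+q=6$ remain. We made no attempt to optimize the bound $d\geq2^{16}$. It would also be useful to find explicit finite separating sets of invariants, since these can take the place of generators in approximation problems.

\appendix
\section{Summary of notation}

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Notation & Meaning & Defined in\\ \hline
$m$ & the rank $p+q$ of the bilinear form & Section \ref{s_ga}\\
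$\Gq{k}$ & sum of the grades congruent to $k$ modulo $4$ & Section \ref{s_ga}\\
$\Gamma^\pm$ & Lipschitz group & Section \ref{s_ga}\\
$\Gamma^{\overline1}$, $\tilde\Gamma^{\overline1}$ & generalized Clifford and Lipschitz groups & Section \ref{s_ga}\\
$\mathcal N(H)$ & invariants of a Nagata action & formula \eqref{nagata}\\
$\I_d(m,r)$ & $\Gq{2}$-invariants of $d$ complex multivectors & formula \eqref{def_I}\\
$S$ & connected group with Lie algebra $\Gq{2}$ & Section \ref{s_inv}\\
$(H,X,Y)$ & system acting by $(x,y)\mapsto(x,y+hx)$ & Section \ref{s_inv}\\ \hline
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{dHCB} de Haan, P., Cohen, T., Brehmer, J.: Euclidean, projective, conformal: choosing a geometric algebra for equivariant transformers. AISTATS (2024). arXiv:2311.04744

\bibitem{DK} Derksen, H., Kemper, G.: Computational Invariant Theory. Springer (2002)

\bibitem{FS0} Filimoshina, E., Shirokov, D.: On generalization of Lipschitz groups and spin groups. Math. Methods Appl. Sci. \textbf{47} (2024)

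\bibitem{GLGENN} Filimoshina, E., Shirokov, D.: GLGENN: a novel parameter-light equivariant neural networks architecture based on Clifford geometric algebras. ICML (2025). arXiv:2506.09625

\bibitem{FS} Filimoshina, E., Shirokov, D.: On Lie groups preserving subspaces of degenerate Clifford algebras (2026). arXiv:2601.07191

\bibitem{GHPS} Gonz\'alez, J., Hering, M., Payne, S., S\"u\ss, H.: Cox rings and pseudoeffective cones of projectivized toric vector bundles. Algebra Number Theory \textbf{6} (2012)

\bibitem{Gr} Grosshans, F.D.: Algebraic Homogeneous Spaces and Invariant Theory. Lecture Notes in Math. 1673, Springer (1997)

\bibitem{HM} Hochschild, G., Mostow, G.D.: Unipotent groups in invariant theory. Proc. Nat. Acad. Sci. USA \textbf{70} (1973)

\bibitem{KP} Kraft, H., Procesi, C.: Classical Invariant Theory, a Primer. Lecture notes (1996)

\bibitem{LK} Liu, M.L., Kileel, J.: Equivariant modeling with polynomial features via minimal homogeneous generators (2026). arXiv:2611.24896

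\bibitem{Lounesto} Lounesto, P.: Clifford Algebras and Spinors, 2nd edn. Cambridge University Press (2001)

\bibitem{Luna} Luna, D.: Slices \'etales. M\'em. Soc. Math. France \textbf{33} (1973)

\bibitem{Mukai} Mukai, S.: Counterexample to Hilbert's fourteenth problem for the 3-dimensional additive group. RIMS Preprint 1343 (2001)

\bibitem{Nagata} Nagata, M.: On the 14-th problem of Hilbert. Amer. J. Math. \textbf{81} (1959)

\bibitem{Pan} Panyushev, D.I.: Semi-direct products of Lie algebras and their invariants. Publ. Res. Inst. Math. Sci. \textbf{43} (2007). arXiv:math/0506579

\bibitem{Procesi} Procesi, C.: The invariant theory of $n\times n$ matrices. Adv. Math. \textbf{19} (1976)

\bibitem{RT} Ra\"is, M., Tauvel, P.: Indice et polyn\^omes invariants pour certaines alg\`ebres de Lie. J. Reine Angew. Math. \textbf{425} (1992)

\bibitem{RBF} Ruhe, D., Brandstetter, J., Forr\'e, P.: Clifford group equivariant neural networks. NeurIPS (2023)

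\bibitem{Schrijver} Schrijver, A.: Tensor subalgebras and first fundamental theorems in invariant theory. J. Algebra \textbf{319} (2008)

\bibitem{Sh} Shirokov, D.: On inner automorphisms preserving fixed subspaces of Clifford algebras. Adv. Appl. Clifford Algebr. \textbf{31} (2021)

\bibitem{Takiff} Takiff, S.J.: Rings of invariant polynomials for a class of Lie algebras. Trans. Amer. Math. Soc. \textbf{160} (1971)

\bibitem{Tevelev} Tevelev, J.: Hilbert's 14th problem for $\mathbb G_a\times\mathbb G_a$ (2026). arXiv:2612.09366

\bibitem{Totaro} Totaro, B.: Hilbert's 14th problem over finite fields and a conjecture on the cone of curves. Compos. Math. \textbf{144} (2008). arXiv:0808.0695

\bibitem{Weyl} Weyl, H.: The Classical Groups. Princeton University Press (1939)

\bibitem{twists} The first fundamental theorem for the adjoint action of the special Euclidean group on multiple twists. Preprint (2026). arXiv:2612.31734

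\end{thebibliography}

\end{document}
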